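# Steepest Ascent with Perturbed Step Lengths: Generic Global Convergence in Two and Three Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cauchy's step, which maximizes a function on the whole gradient ray, is altered in length by a small random amount. For analytic functions that tend to $-\infty$ at infinity and satisfy generic conditions at their stationary points, and for almost every starting point, the resulting sequence converges to the absolute maximum with probability one in two or three variables, and with positive probability in any greater number.

## 1. Introduction

Steepest ascent passes from a point $x$ to $x+t\nabla f(x)$. Under Cauchy's rule [1], as Wolfe [2] states it, $t$ gives the absolute maximum of $f$ on the ray $t\ge0$. Wolfe showed how far such a rule may be loosened while the limit points remain stationary. He also argued, from the quadratic case, that the limit will ordinarily be a relative maximum.

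A method which searches an entire ray at every step might be expected to do better, since it can converge to an inferior maximum only by ceasing to aim at higher ground. The reason it manages this appears in [2, § 6]: successive directions are orthogonal, so in the plane they are confined to two fixed axes. Akaike [3] proved that the same holds asymptotically for a quadratic in any number of variables.

We ask whether this confinement survives a loosening of the step. *Can an arbitrarily small error in the length of Cauchy's step, with none in its direction, lead steepest ascent to the absolute maximum?*

It can, and the errors may be drawn at random. Suppose that $f$ is analytic on $\mathbb R^d$, $d\ge2$, tends to $-\infty$ at infinity, and satisfies generic conditions at its stationary points. Suppose also that the first gradient line misses those points. For the perturbation defined below, of any sufficiently small amplitude, the limit is almost surely a relative maximum which is absolute on a flat of dimension $\min\{d,3\}$. For $d\le3$ it is therefore the absolute maximum. For $d\ge4$ we prove that it is the absolute maximum with positive probability, but we have not decided whether that probability is one.

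The hypotheses are given in § 2 and the method in § 3. Sections 4 and 5 follow the directions near a stationary point. In the plane they perform a random walk. In space, the component transverse to the usual zigzag has mean logarithmic growth exactly zero, and its fluctuations bring it back. The theorems are in § 6, two examples of failure in § 7, and some open questions in § 8.

## 2. The functions considered

**DEFINITION.** A real analytic function $f$ on $\mathbb R^d$, $d\ge2$, is *regular* if:

(a) $f(x)\to-\infty$ as $|x|\to\infty$;

(b) it has finitely many stationary points, at which it takes different values;

(c) at each of them the eigenvalues of the Hessian are distinct and nonzero;

(d) at each of them, in orthonormal coordinates along the eigenvectors, the third derivatives $f_{iik}$, $i\ne k$, are nonzero.

Condition (d) excludes, for instance, a plane of symmetry, which an ascent sequence could never leave.

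Almost every polynomial of a given even degree, at least four, with negative definite leading form is regular. Indeed, its derivatives up to order three at a point can be prescribed freely. A failure of (c) or (d) thus imposes $d+1$ conditions, while the point has only $d$ degrees of freedom. Equal values at two stationary points likewise impose $2d+1$ conditions against $2d$. The stationary points are then isolated and bounded, hence finite in number.

Call $x$ *general* if the line $x+\mathbb R\nabla f(x)$ contains no stationary point. Any other $x$ satisfies $\nabla f(x)\wedge(m-x)=0$ for some stationary $m$. By (c) this analytic equation is not an identity, so almost every point is general.

## 3. The perturbed sequence

Let $f$ be regular. Fix $0<\varepsilon\le\frac12$ and
$$0<\sigma\le \varepsilon/(4K),\tag{1}$$
where $K\ge1$ is the greatest ratio of two negative eigenvalues of the Hessian at one stationary point.

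At a general point $x$ put $g=\nabla f(x)$, and let $t^*$ be the least maximizer of $f(x+tg)$ on $t\ge0$. We call $x^*=x+t^*g$ the *Cauchy point*, and write
$$\Gamma(x)=f(x^*)-f(x),\qquad r=|\nabla f(x^*)|/|g|.$$
The successor of $x$ is
$$x^+=x+tg,\qquad t=\frac{t^*}{1+\tau r}.\tag{2}$$
Here $\tau$ is drawn uniformly from $[-\sigma,\sigma]$, independently of the past, and is redrawn until
$$|\tau r|\le\varepsilon,\qquad f(x^+)-f(x)\ge(1-\varepsilon)\Gamma(x).\tag{3}$$
All sufficiently small $\tau$ pass this test. Iterating gives the *perturbed sequence* $x_0,x_1,\dots$. The factor $r$ is chosen so that, on a concave quadratic, the angle between successive gradients is $\pi/2-\arctan\tau$, wherever the step is taken.

Random step lengths have been used to speed convergence by Raydan and Svaiter [4], Kalousek [5], and Altschuler and Parrilo [6]. As to the nature of the limit, the strongest results we know for steps along the gradient concern the avoidance of saddle points. They are due to Lee et al. [7] for constant steps, and to Muşat and Boumal [8], [9] for a modified backtracking rule and for prescribed schedules. These results do not exclude inferior maxima, and Josz and Ouyang [10] show that small steps can lead to any relative maximum of a smooth semialgebraic function. The familiar stochastic methods for the absolute maximum randomize the direction [11] or add noise in all coordinates [12].

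**LEMMA 1.** *If $x_0$ is general, then almost surely every $x_n$ is general and $x_n$ converges to a stationary point.*

*Proof.* At a general $x$ we have $r>0$, so the distribution of $t$ has no atoms. For each stationary $m$, the analytic function $t\mapsto\nabla f(x+tg)\wedge(m-x-tg)$ is nonzero at $t=0$, so it has only countably many zeros. Hence $x^+$ is almost surely general.

By (a) and (3), the sequence is bounded and $\Gamma(x_n)\to0$. Now $\Gamma$ has a positive lower bound on any compact set free of stationary points. All limit points are thus stationary. They have the same value, so by (b) they coincide. ∎

## 4. Steps near a stationary point

Fix a stationary point $m$ and take it as origin. Let $\Lambda=-\nabla^2f(m)$, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $e_i$, and let $M$ be the span of those with $\lambda_i>0$. Subscripts $i,j,k$ denote coordinates in this basis. The *support* of a vector is the set of indices of its nonzero coordinates, and $V_J$ is the span of $e_j$, $j\in J$. The letters $c,C$ denote positive constants which may depend on $f,\varepsilon,\sigma$.

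For $x\ne m$ near $m$, put $\delta=|g|$ and call $q=g/\delta$ the *direction* at $x$. Note that $\delta$ is comparable to $|x|$. For a unit vector $q$ let
$$\rho=q\cdot\Lambda q,\qquad b=|\Lambda q-\rho q|,\qquad T_\tau q=\frac{(\rho+\tau b-\Lambda)q}{b\sqrt{1+\tau^2}}.$$
The last is a unit vector, defined unless $q$ is an eigenvector.

On the unit sphere of $M$ we have $\rho>0$ and, by (1), $\sigma b/\rho\le\varepsilon/4$. With $\|p\|^2=\sum p_i^2/|\lambda_i|$ and $t=1/(\rho+\tau b)$, we also have there
$$\|(I-t\Lambda)q\|^2=\|q\|^2-t(2-t\rho)<\|q\|^2.$$
Choose a closed neighborhood $N$ of this sphere, among unit vectors, on which $\rho>0$, $\sigma b/\rho\le\varepsilon/2$, and the norm still strictly decreases. Choose a ball $U$ about $m$ in which $f$ has negative second derivative in every direction of $N$.

If $x$ is near $m$ and $q\in N$, the restriction of $f$ to the part of the gradient line in $U$ has just one stationary point, at $t^\circ=1/\rho+O(\delta)$. Let $g^\circ$ be the gradient there. The *local step* is (2) with $t^\circ$ in place of $t^*$, with $r=|g^\circ|/\delta$, and with no redrawing. It is continuous in $x$ and $\tau$. Taylor's formula gives $r=b/\rho+O(\delta)$ and
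$$1/t=\rho+\tau b+O(\delta),\qquad g^+=t\delta\,[(\rho+\tau b-\Lambda)q+O(\delta)].\tag{4}$$
Thus, near $m$,
$$\|g^+\|\le\kappa\|g\|\quad\text{for some fixed }\kappa\in(0,1).\tag{5}$$
Also $q^+\to T_\tau u$, uniformly in $\tau$, if $x\to m$ and $q\to u$, where $u$ is not an eigenvector.

Near an eigenvector we expand about $t^\circ$ instead. We have $t-t^\circ=-t^\circ\tau r/(1+\tau r)$ and $t^\circ\Lambda q=q+O(b+\delta)$. Hence, when $r>0$,
$$g^+=r\delta\,[q^\circ+\tau q+O(b+\delta)],\qquad q^\circ=g^\circ/|g^\circ|\perp q.\tag{6}$$

Call $x$ *tame* if it lies in a fixed small ball about $m$, its direction is in $N$, and its Cauchy point is in $U$. Then $t^*=t^\circ$, and the step gains the fraction $1-(\tau r)^2/(1+\tau r)^2+O(\delta)$ of $\Gamma(x)$. So (3) holds for every $\tau$, and the actual step is the local step.

The next lemma adapts the argument of [2, Theorem 4].

**LEMMA 2.** *There is a ball about $m$ in which every point of every perturbed sequence converging to $m$ is tame and satisfies $|g_k|\le C\delta^2$ whenever $\lambda_k<0$.*

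*Proof.* Let $x$ be such a point, and let $y$ be $x$ or any later point of its sequence. Then $f(x)\le f(y)\le f(m)$ and
$$\Gamma(y)\le2[f(m)-f(y)].\tag{7}$$
As in Lemma 1, all these $y$ tend to $m$ uniformly as $x\to m$. So do their Cauchy points, because $t^*\le3t/2$.

At $y$, the right side of (7) is $O(\delta^2)$, while a step with bounded $t$ gains $\delta^2(t-\rho t^2/2+O(\delta))$. Taking $t$ large and fixed shows that $\rho\ge c$. Hence $t^*=1/\rho+O(\delta)$, and the actual step has bounded $t$ and gains at least $c\delta^2$. Summing over $y$ gives $\sum\delta(y)^2\le C\delta(x)^2$.

If $\lambda_k<0$, then
$$|g_k^+|\ge(1-t\lambda_k)|g_k|-C\delta^2\ge|g_k|-C\delta^2.$$
Since the gradients tend to zero, summing gives $|g_k(x)|\le C\delta(x)^2$. In particular $q\in N$ when $x$ is near enough to $m$. ∎

Condition (d) is used in the following way to supply components which the gradient may lack.

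**LEMMA 3.** *Let $\lambda_i>0$, let $a\in M$ be a unit vector orthogonal to $e_i$, and let $u_\eta$ be the unit vector along $e_i+\eta a$, with support $J$. There is $c>0$ such that, for each small $\eta>0$, if $x$ is near enough to $m$ and $q$ to $u_\eta$, then with probability at least $\frac12$ the local step satisfies*
$$|q_j^+|\ge c\quad(j\in J),\qquad |q_k^+|\le\eta\ \text{ and }\ |g_k^+|\ge\frac c\eta|g^+|^2\quad(k\notin J).$$

*Proof.* The vector $T_\tau u_\eta$ lies in $V_J$. As $\eta\to0$ it tends to $(\tau e_i-a')/\sqrt{1+\tau^2}$, where $a'$ is the unit vector along $(\Lambda-\lambda_i)a$. The first two inequalities therefore hold when $|\tau|\ge\sigma/4$, which has probability $\frac34$.

Let $k\notin J$. Since $x/|x|$ is near $\pm e_i$, condition (d) gives $|g_k+\lambda_kx_k|\ge c\delta^2$. Writing $\alpha=x_k+t^\circ g_k$, we obtain
$$|\alpha|+|g_k|\ge c\delta^2,\qquad x_k^+=\alpha+(t-t^\circ)g_k.$$
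Here $r$, and hence $|dt/d\tau|$, is comparable to $\eta$. If $|\alpha|$ exceeds a large multiple of $\eta|g_k|$, then $|x_k^+|\ge|\alpha|/2\ge c\eta\delta^2$ for all $\tau$. Otherwise $|g_k|\ge c\delta^2$, and $x_k^+$ is monotone in $\tau$ with slope at least $c\eta\delta^2$ in absolute value. In either case, with a smaller $c$, we have $|x_k^+|\ge c\eta\delta^2$ except with probability $1/(4d)$.

Finally, $|g^+|\le C\eta\delta$ by (4), and $g_k^+=-\lambda_kx_k^+ +O(|g^+|^2)$. The third inequality follows for small $\eta$. ∎

## 5. The motion of the directions

We first find where the maps $T_\tau$ can lead. Reachable sets of related linear iterations, with unrestricted shifts, were studied by Helmke and Fuhrmann [13] and Jordan [14]. Here the shift must stay close to the Rayleigh quotient $\rho$.

**LEMMA 4.** *Let the unit vector $u$ have support $J$, $|J|\ge2$. Let the unit vector $v\in V_J$ either have support $J$ or be an eigenvector. Then $v=T_{\tau_l}\cdots T_{\tau_1}u$ for some $\tau_1,\dots,\tau_l\in(-\sigma,\sigma)$ at which the derivative of the right side with respect to the $\tau$'s has rank $|J|-1$.*

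*Proof.* We work in $V_J$. A step multiplies $q$ by $\theta-\Lambda$ and normalizes, where $|\theta-\rho|<\sigma b$. We may use the $\theta$'s as parameters. Let $\Omega$ be the set of unit vectors reached with full rank; it is open.

The set $\Omega$ is not empty. Take $|J|-1$ steps with distinct $\theta$'s, none an eigenvalue. A vector $(\beta_n)$ in the kernel of the derivative would make $\sum_n\beta_n/(\theta_n-\lambda)$ take the same value at all $|J|$ eigenvalues $\lambda$. This rational function has degree at most $|J|-1$, so every $\beta_n$ vanishes.

A step from $q\in\Omega$ stays in $\Omega$ unless $\theta=\lambda_i$ and $q_i=0$ for some $i$. For in all other cases $(q,\theta)\mapsto(\theta-\Lambda)q$ has surjective derivative.

We need two further facts. The first is due to Akaike [3]. If $q'=T_0q$ and $q''=T_0q'$, then
$$b(q')\,q\cdot q''=-q\cdot\Lambda q'=b(q).$$
Thus $b(q')\ge b(q)$. Equality forces $q''=q$, so that $q,q'$ span an invariant plane. Consequently every limit point of a forward or backward orbit of $T_0$ lies on a *coordinate circle*, the unit circle of some $V_{\{i,j\}}$. In the forward case the limit point is not an eigenvector.

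The second concerns such a circle. A step on it turns $q$ through $\pi/2-\arctan\tau$, in opposite senses in adjacent quadrants. So two steps, the first with $\tau$ near zero, can turn $q$ through any angle less than $\arctan\sigma$, in either sense. By varying the first step we can keep both $\theta$'s off the eigenvalues other than $\lambda_i,\lambda_j$. The whole circle can therefore be reached from any of its points which is not an eigenvector, and it lies in $\Omega$ if that point does.

Now let $H$ be a minimal support of points of $\Omega$, and suppose $|H|\ge2$. The closure of $\Omega\cap V_H$ is preserved by all steps, so by the two facts it contains a coordinate circle, say in $V_{\{i,j\}}$. At points of that circle close to $e_i$ we have $|\rho-\lambda_i|<\sigma b$. Thus $\theta=\lambda_i$ is allowed at some point of $\Omega\cap V_H$, and produces a point of $\Omega$ with smaller support. This contradiction shows that $\Omega$ contains an eigenvector.

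Being open, $\Omega$ then contains the coordinate circles through that eigenvector. Hence it contains all eigenvectors and all coordinate circles.

Finally, let $v$ have support $J$. The equation $\sum v_i^2/(\theta-\lambda_i)=0$ has a root between two consecutive eigenvalues. The unit vector along $(\theta-\Lambda)^{-1}v$ has support $J$ and Rayleigh quotient $\theta$, so $T_0$ maps it to $v$. Repeating this gives a backward orbit. It approaches the coordinate circles and therefore enters $\Omega$. Stepping forward again gives $v\in\Omega$. ∎

Lemma 4 leaves open the possibility that the random directions settle into a plane, as those of the unperturbed method do. The main lemma excludes this.

Let $m$ be a relative maximum and $d\ge3$. Single out any two eigenvalues, numbered so that $\lambda_1>\lambda_2$. Let $\bar q$ be the unit vector along the projection of $q$ on $V_{\{1,2\}}$, and define $\psi\in[0,\pi]$ by $\cos\psi=\bar q_1^2-\bar q_2^2$. For $k\ge3$ put
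$$s_k=\frac{|q_k|}{\sin\psi},\qquad p_k=\frac{\delta}{|q_k|},\qquad \omega=\sum_{k\ge3}(s_k+p_k).$$
Thus $\omega$ is small when the transverse components of $q$ are small, yet large compared with the nonquadratic terms.

**LEMMA 5.** *There are $\gamma>0$ and a compact set $Q$ of unit vectors, each with at least three nonzero coordinates, with the following property. From any point near $m$ with $\omega\le\gamma^2$, successive local steps reach a direction in $Q$ with probability at least $\frac14$.*

*Proof.* **One step.** An increasing affine change of the eigenvalues only multiplies the bracket in (4) by a constant. In that bracket we may thus take the eigenvalues to be $1,-1,\mu_3,\dots,\mu_d$, with $\mu_k\ne\pm1$. Put
$$\xi=\arctan\tau,\qquad A=\sqrt{1+\tau^2},\qquad\theta=\cos\psi+\tau\sin\psi=A\cos(\psi-\xi),$$
and let $\psi'\in[0,\pi]$ be congruent to $\pm(\psi+\pi-2\xi)$ modulo $2\pi$.

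The projection of the bracket on $V_{\{1,2\}}$ is $(\theta-\Lambda)\bar q+O(\omega\sin\psi)$. Its main term has length $A\sin\psi$ and angle parameter $\psi'$. The $k$th coordinate of the bracket is $q_k(\theta-\mu_k+O(\omega))$. So, for small $\omega$,
$$\psi^+=\psi'+O(\omega),\qquad |q_k^+|=s_k\big(|\theta-\mu_k|/A+O(\omega)\big).\tag{8}$$

Uniformly in $\psi$,
$$\Pr\{\sin\psi'<h\}\le Ch,\qquad\Pr\{|\theta-\mu_k|<h\}\le Ch.\tag{9}$$
For the second bound, $\theta$ has bounded density unless $\sin\psi$ is small, and then $\theta$ is near $\pm1$ and away from $\mu_k$.

Call the step *good* if $\sin\psi'$ and all $|\theta-\mu_k|$ are at least $\sqrt\omega$. It is bad with probability at most $C\sqrt\omega$. For a good step, (8) gives $s_k^+\le C\sqrt\omega$ and
$$\log s_k^+-\log s_k=F_k+O(\sqrt\omega),\qquad F_k=\log\frac{|\theta-\mu_k|}{A\sin\psi'}.$$

By (9), $\Pr\{|F_k|>h\}\le C\exp(-h)$. Also the expectation $\mathsf EF_k$ is a Hölder function of $\psi$ with exponent $\frac13$. To compare two angles at distance $h$, discard the event that $\sin\psi'$ or $|\theta-\mu_k|$ is below $\sqrt h$. That event contributes $O(\sqrt h\,|\log h|)$, and the rest $O(\sqrt h)$.

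**The mean growth.** We use the classical integral
$$\frac1{2\pi}\int_0^{2\pi}\log|A\cos\psi-\mu|\,d\psi=\log\frac A2+\operatorname{arcosh}\max\Big\{1,\frac{|\mu|}A\Big\}.\tag{10}$$
The mean of $\log|\sin\psi|$ is $-\log2$, and $\tau$ is symmetrically distributed. So the mean of $\mathsf EF_k$ over $[0,\pi]$ is
$$\ell_k=\mathsf E\operatorname{arcosh}\max\{1,|\mu_k|/A\}\ \ge0.$$
It is exactly zero when $\lambda_k$ lies between $\lambda_1$ and $\lambda_2$.

Regard functions of $\psi$ as even and $2\pi$-periodic. The operator $SG(\psi)=\mathsf EG(\psi')$ is then a convolution, and some power of it has a density bounded below. On functions of mean zero, that power is a strict contraction in both the uniform and the Hölder norm. Hence, if $G$ is continuous with mean $\bar G$, the function $\chi=\sum_{n\ge0}S^n(G-\bar G)$ is continuous and satisfies $G+S\chi-\chi=\bar G$. It is Hölder if $G$ is.

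Fix $k$, and let $\chi$ correspond in this way to $G=\mathsf EF_k$. Then
$$D=F_k+\chi(\psi')-\chi(\psi)$$
has expectation $\ell_k$ for every $\psi$. The function $\mathsf ED^2$ is continuous, and its mean $\beta$ is positive because $D$ is unbounded for some $\psi$. Let $\tilde\chi$ correspond to $G=\mathsf ED^2$. For small $a>0$, uniformly in $\psi$,
$$\mathsf E\exp\big(aD+\tfrac12a^2[\tilde\chi(\psi')-\tilde\chi(\psi)]\big)=1+a\ell_k+\tfrac12a^2\beta+O(a^3),$$
$$\mathsf E\exp(-aD)\le1+O(a^2).$$
Fix $a\le\frac13$ so small that, for every $k$, the first expression exceeds $1+\frac14a^2\beta$ and the second is below $\kappa^{-a/4}$, with $\kappa$ as in (5). Put
$$Z=\log s_k+\chi(\psi),\qquad Y=\exp\big(aZ+\tfrac12a^2\tilde\chi(\psi)\big).$$
On a good step $Z^+-Z=D+O(\omega^{1/3})$. For small enough $\omega$ we conclude that
$$\mathsf E[Z^+-Z;\text{ good}]\ge-C\omega^{1/3},\qquad \mathsf E[Y^+;\text{ good}]\ge(1+c)Y,\tag{11}$$
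$$\mathsf E[\exp(-aZ^+);\text{ good}]\le\kappa^{-a/2}\exp(-aZ),\qquad \mathsf E[|q_k^+|^{-a};\text{ good}]\le C\exp(-aZ).\tag{12}$$
The last inequality comes from (8) and (9).

**Many steps.** Start with $\omega\le\gamma^2$. The constants below do not depend on $\gamma$. Let $\nu$ be the first time at which either $\omega\ge\gamma$ or a bad step has just been taken. Let $B_n$ be the event that $\nu\ge n$ and the first $n$ steps are good.

On $B_n$ we have $Y(n)\le C\gamma^{a/2}$. With $y_n=\mathsf E[Y(n);\nu>n]$, the second part of (11) gives
$$(1+c)y_n\le y_{n+1}+C\gamma^{a/2}\Pr\{\nu=n+1\}.$$
Summation yields $\sum y_n\le C\gamma^{a/2}$.

By (5), $\delta(n)\le C\kappa^n\delta(0)$. Together with (12) and $s_k\ge|q_k|$, this gives
$$\mathsf E[p_k(n)^a;B_n]\le C\kappa^{an/2}p_k(0)^a\le C\kappa^{an/2}\gamma^{2a}.\tag{13}$$
Since $Y$ is comparable to $s_k^a$, adding over $n$ and $k$ gives
$$\mathsf E\sum_{n<\nu}\omega(n)^a\le C\gamma^{a/2}.\tag{14}$$

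We claim that $\nu$ is almost surely finite. Freeze $Z$ at time $\nu$, omitting the last increment if that step is bad. The frozen process is bounded above, and by (11) and (14) its expectations are bounded below. By (14) it tends to $-\infty$ almost everywhere on $\{\nu=\infty\}$. Fatou's lemma shows that this event has probability zero.

By (14), the probability of ending with a bad step is at most $C\gamma^{a/2}$. By (13), that of ending with a good step and $\sum p_k\ge\gamma/2$ is at most $C\gamma^a$. So for small $\gamma$, with probability at least $\frac12$, we end with $\sum s_k\ge\gamma/2$ and $\omega\le C\sqrt\gamma$.

Take one more step. By (9), with probability at least $\frac12$, the numbers $\sin\psi'$ and $|\theta-\mu_k|$ all exceed a constant independent of $\gamma$. For small $\gamma$, (8) then puts the direction in
$$Q=\Big\{q:\ |q|=1,\ \ |q_1|,|q_2|\ge c,\ \ \max_{k\ge3}|q_k|\ge c\gamma\Big\}.\qquad∎$$

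The constancy of (10) for $|\mu|\le A$ is the equilibrium property of the arcsine law. Pronzato and Zhigljavsky [15], and later [5], [6], use it to accelerate gradient methods by prescribing that law for the reciprocal step lengths. Here the line search produces the law by itself. The use of small positive and negative moments near an invariant set follows the theory of stochastic flows [16].

## 6. The convergence theorems

**THEOREM 1.** *Let $f$ be regular on $\mathbb R^d$, let $x_0$ be general, and let $\sigma$ satisfy (1). With probability one, the perturbed sequence converges to a relative maximum $m$ which gives the absolute maximum of $f$ on some flat of dimension $\min\{d,3\}$ through $m$.*

*Proof.* By Lemma 1 we may fix a stationary $m$ and argue on the event $x_n\to m$, ignoring null sets. By Lemma 2, $x_n$ is eventually tame, and the set $L$ of limit points of its directions lies in $M$. Since $\Gamma(x_n)\to0$,
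$$f(m+su)\le f(m)\qquad(u\in L,\ s\ge0).\tag{15}$$

We use the conditional Borel–Cantelli lemma: an event concerning the next step occurs infinitely often if its conditional probability infinitely often exceeds a positive constant. Applied to a countable base of open sets of directions, it shows that $T_\tau u\in L$ whenever $|\tau|<\sigma$ and $u\in L$ is not an eigenvector.

The set $L$ does contain such a vector. For if $q$ is near $\pm e_i$ and $|\tau|\ge\sigma/2$, then (6) gives $\sigma/3\le|q_i^+|\le\frac12$. Since $L$ is closed, Lemma 4 now shows that it contains the unit sphere of $V_J$ whenever it contains a vector with support $J$, $|J|\ge2$. In particular it contains a coordinate circle, say that of $V_{\{1,2\}}$.

Apply Lemma 3 with $i=1$ and $a=e_2$. For every $k\ge3$ it shows that $|g_k|/\delta^2$ is unbounded along the sequence. By Lemma 2 no $\lambda_k$ is negative, so $m$ is a relative maximum. If $d=2$, (15) finishes the proof.

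Let $d\ge3$. The successor described in Lemma 3 has $\omega\le C\eta$, and we fix $\eta$ so that $C\eta\le\gamma^2$. Let $E_n$ be the event that some $x_l$, $l\ge n$, either is not tame or has its direction in $Q$. Actual and local steps agree until a point which is not tame is met. So by Lemmas 3 and 5, the conditional probability of $E_n$ given $x_0,\dots,x_n$ is infinitely often at least $\frac18$.

The events $E_n$ decrease, so by Lévy's zero-one law each of them occurs. As the sequence is eventually tame, $L$ meets $Q$. Hence $L$ contains the unit sphere of some $V_J$ with $|J|\ge3$, and (15) gives the conclusion. ∎

When the flat is the whole space, we have our main result.

**THEOREM 2.** *Let $f$ be a regular function of two or three variables, let $x_0$ be general, and let $\sigma$ satisfy (1). Then the perturbed sequence converges with probability one to the absolute maximum of $f$.*

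With more variables, the absolute maximum still remains within reach of every general starting point.

**THEOREM 3.** *Under the hypotheses of Theorem 1, for any $d\ge2$, the perturbed sequence converges with positive probability to the absolute maximum of $f$.*

*Proof.* Let $m$ be the highest stationary point which is the limit with positive probability. It is a relative maximum. Almost surely $f(x_n)\le f(m)$ for all $n$, so (7) holds along the sequence, and a sequence which comes near enough to $m$ converges to it. By Lemma 2, almost surely every $x_n$ near $m$ is tame.

Let $R$ be the union of the closed supports of the distributions of the $x_n$, with $m$ removed. By continuity, (7) holds on $R$, and every local step from a point of $R$ near $m$ ends in $R\cup\{m\}$. Now let $L$ be the set of limits of directions at points of $R$ tending to $m$. It satisfies (15) and is preserved by the maps $T_\tau$. By the preceding proof it contains a coordinate circle.

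Let $J$, with $|J|\ge2$, be a maximal support of vectors of $L$. By Lemma 4, $L$ contains the unit sphere of $V_J$. In view of (15), it suffices to prove that $J$ contains every index. Suppose that $k\notin J$, and take $i\in J$.

Letting $\eta\to0$ in Lemma 3, we find points $z_n\in R$ tending to $m$ at which $|g_k|/\delta^2\to\infty$, and whose directions tend to a vector $u$ with support $J$. Use Lemma 4 to go from $u$ to $e_i$ with full rank. We may suppose that no $\theta$ used equals $\lambda_k$. Indeed, moving such a $\theta$ slightly leaves in place the factors which annihilate the coordinates in $J'=J\setminus\{i\}$.

Apply local steps to $z_n$, with parameters near those just found, and let $G_n$ be the vector $g^\circ/\delta$ at the point reached. By (4), $G_n$ converges uniformly to $G=(I-\Lambda/\rho(v))v$, where $v$ is the corresponding image of $u$.

Let $P$ be the projection on $V_{J'}$. The coordinates $(1-\lambda_j/\rho(v))v_j$ of $PG$ are local coordinates on the sphere of $V_J$ at $e_i$. By the rank condition, we may therefore make the parameters continuous functions of $w$, in a small closed ball about $0$ in $V_{J'}$, so that $PG(w)=w$.

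Let $W_n(w)$ be the length of the component of $G_n(w)$ orthogonal to $V_J$. Then $W_n\to0$ uniformly. But $W_n>0$ throughout the ball for large $n$. For each step, including the last one to $t^\circ$, multiplies $g_k$ by a factor $1-t\lambda_k$ bounded away from zero, with error $O(\delta(z_n)^2)$.

Fix a unit vector $a$ with support $J'$. By Brouwer's theorem, for large $n$ the equation
$$PG_n(w)=W_n(w)\,a$$
has a solution $w_n$, and $w_n\to0$. At the point so reached, $q\to e_i$ and $G_n\perp q$. Along a subsequence, therefore, $q^\circ\to(a+a'')/\sqrt2$, where $a''$ is a unit vector orthogonal to $V_J$.

Take one more step with a fixed $\tau\ne0$. By (6), it yields a vector of $L$ along $(a+a'')/\sqrt2+\tau e_i$. The support of this vector strictly contains $J$, a contradiction. ∎

## 7. Two ascents which fail

**EXAMPLE 1 (No perturbation).** Let
$$f(x,y)=-(x^2-1)^2+x/10-y^2-y^4.$$
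There is an inferior maximum $m$ near $(-1,0)$, and $f<f(m)$ elsewhere on the two lines of slope $\pm1$ through it. Take $\sigma=0$, and start near $m$ with gradient nearly parallel to one of these lines. By orthogonality all later gradients are just as nearly parallel to one or the other, so every Cauchy point is the nearby one. The sequence therefore converges to $m$ from an open set of starting points.

The same holds for all quartics with nearby coefficients, almost all of which are regular. Thus Theorem 2, true for arbitrarily small $\sigma>0$, is false for $\sigma=0$.

**EXAMPLE 2 (Equal eigenvalues).** In three variables let
$$f=-\tfrac12|x|^2+h(x)-\tfrac13|x|^4,\qquad h=x_1^2x_2+x_2^2x_3+x_3^2x_1+\tfrac23(x_1^3+x_2^3+x_3^3).$$
The origin is a relative maximum with Hessian $-I$. On the line through a unit vector $u$, the function $f$ is negative away from the origin if $h(u)^2<\frac23$, and takes positive values if $h(u)^2>\frac23$. On the axes $h(u)^2=\frac49$, and on the main diagonal $h(u)^2=\frac{25}{27}$. So the origin is an inferior maximum, and nearby points whose directions are close to an axis are tame.

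At such a point $t^\circ=1+O(\delta)$ and $g^\circ=(1-t^\circ)g-\nabla h(x)+O(\delta^3)$. Hence, up to $O(\delta)$, the vector $q^\circ$ lies along the part of $-\nabla h(q)$ orthogonal to $q$.

Let $q$ be parallel to $(1,\alpha,\beta)$, with $|\alpha|\le\eta$ and $|\beta|\le3\eta$. That part is then $(\alpha,2\alpha-1,0)+O(\eta^2)$. By (6), which does not need distinct eigenvalues, $q^+$ is parallel to $(\beta^+,1,\alpha^+)$, where
$$\alpha^+=O(\eta^2+\delta),\qquad\beta^+=-\alpha\pm\tau+O(\eta^2+\delta),$$
provided $\sigma\le\eta$. For small $\eta$ and $\delta$ the same bounds thus hold about the next axis.

From an open set of starting points, the directions circulate among the three axes for every choice of the $\tau$'s, and the sequence converges to the origin. An inferior maximum with nonsingular Hessian can therefore trap the method when its eigenvalues coincide.

## 8. Open questions and a caution

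Three questions remain.

(i) Is the probability in Theorem 3 ever less than one? Near the plane of the extreme eigenvectors, the logarithms of the other $d-2$ components all have mean growth zero. They resemble a reflected random walk in $d-2$ dimensions, and to aim in an arbitrary direction they must all return together. This suggests that Theorem 2 fails for large $d$, but we have no proof.

(ii) Can condition (d) be dropped if only almost every starting point is considered?

(iii) What happens with the plainer rule $t=(1+\tau)t^*$? The angle $\psi$ then moves at a variable rate, and the cancellation given by (10) is no longer available.

We do not offer Theorem 2 as a practical way to find an absolute maximum. Each step requires maximizing on a whole ray, which for a polynomial means solving an equation in one unknown, and in general is harder. Moreover, the distance to an inferior maximum shrinks geometrically while the direction wanders, so a computation in fixed precision may stop long before the escape. What the theorem shows is that, for regular functions of two or three variables and general starting points, Cauchy's method can be trapped at an inferior maximum only because its step lengths are exact: the perturbation (2), however small, frees it.
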